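\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\px}{Prox}
\DeclareMathOperator*{\amin}{argmin}
\DeclareMathOperator*{\LIM}{LIM}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\eps}{\varepsilon}

\title{Geodesic Convexity Characterizes the Global Convergence of Permuted Proximal Splitting for Quadratically Coupled Sums on Convex Bodies}
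\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks which classes of nonconvex functions keep the global guarantees of convex optimization when their members are added. Fix a convex body $K\subset\R^d$, a neighborhood $U$ of $K$, and a class of Lipschitz functions of one or several $K$-valued variables. Consider all finite positive combinations of members of the class and of the quadratic terms $\|x_i-x_j\|^2$ and $\|x_j-a\|^2$, $a\in U$. We prove that four properties are equivalent. First, the permuted-order splitting proximal point algorithm converges in value to the global minimum of every such sum, for all orders, starting points and standard diminishing stepsizes. Second, no sum has a spurious local minimizer. Third, every sum has a single-valued proximity operator at centers interior to $U$. Fourth, the whole class and the quadratic terms are convex along one system of geodesics in $K$. The proof constructs these geodesics. For $d=1$ they come from a change of variable, and the iterates themselves converge. The random order version converges almost surely in value under the same conditions, which are also necessary for it when the class consists of weakly convex functions.
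\end{abstract}

\section{Introduction}

Generalized convexity looks for hypotheses, weaker than convexity, under which local methods find global minimizers. For a finite sum
\begin{equation}\label{main}
\min_{x\in K^n} f(x):=\sum_{i=1}^N f_i(x),\qquad K\subseteq\R^d,
\end{equation}
one wants a hypothesis on the components, since a large sum can rarely be examined as a whole. Most classical notions, including quasiconvexity and pseudoconvexity, are lost under addition.

The splitting proximal point algorithm (splitting PPA) treats \eqref{main} by applying the proximity operators of the $f_i$ one at a time. Its convex theory is developed in \cite{Bertsekas}, and in \cite{Bacak} for Hadamard spaces. De Brito, Lara and Thang \cite{BLT} asked whether its global convergence survives without convexity, and studied components that are prox-convex in the sense of \cite{GL}. That class has single-valued proximity operators but, as they point out, it is not closed under sums.

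In this work we look for a necessary and sufficient condition on the class. Let $\Gamma$ be any family of functions of finitely many $K$-valued variables. The components in \eqref{main} may be positive multiples of members of $\Gamma$, applied to any of the blocks $x_1,\dots,x_n$, or of the quadratic terms
\[
\|x_i-x_j\|^2\qquad\text{and}\qquad\|x_j-a\|^2,\quad a\in U,
\]
where $U\supseteq K$ is fixed. These are the terms that variable splitting and proximal regularization add to a problem. For $n=1$, problem \eqref{main} has the form considered in \cite{BLT}.

Our main result is the following. Suppose that $K$ is a convex body, $U$ is a neighborhood of $K$, and the members of $\Gamma$ are Lipschitz. Then these statements are equivalent (Theorems \ref{thm:mean}, \ref{thm:geo} and \ref{thm:perm}):
\begin{itemize}
\item the permuted-order splitting PPA, with standard diminishing stepsizes, always converges in value to the global minimum;
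\item every local minimizer of every sum is global;
\item the proximity operator of every sum is single-valued on $(\inte U)^n$;
\item there is one system of geodesics in $K$ along which all members of $\Gamma$ and all the quadratic terms are convex.
\end{itemize}
Geodesic convexity is a familiar sufficient condition for local minimizers to be global \cite{Rapcsak}. The new point is that it is also necessary, although no geometry other than the Euclidean one is given in advance. A version of the equivalence, with midpoints in place of geodesics and without the algorithm, holds for lower semicontinuous functions bounded below on an arbitrary closed set. Every Riemannian geometry occurs locally (Proposition \ref{prop:riem}), so the conclusion cannot be confined to flat geometries.

The proof has three stages. A multivalued proximity operator forces a round sphere to appear as a set of minimizers, and coupling two copies of the sphere lowers its dimension until it becomes disconnected. Next, uniqueness of proximal points yields, by duality, a single midpoint map for the whole class. Finally, averaging this map over all small scales gives a second-order differential equation, from which we obtain the geodesics.

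We mention the closest earlier work. Single functions whose local minimizers are global were characterized in \cite{ZA}, and the structure of a single smooth Polyak--{\L}ojasiewicz function is studied in \cite{BCR}. Mart\'inez-Legaz \cite{ML} showed that finitely many differentiable functions have a common invexity kernel exactly when all their nonnegative combinations are invex. That hypothesis excludes all nonoptimal stationary points, and the conclusion provides no curves. Convexity properties implied by a proximity operator that is single-valued on the whole space are studied in \cite{Wang}. The idea of fixing a class and allowing arbitrary sums comes from valued constraint satisfaction. On finite domains, Thapper and \v{Z}ivn\'y \cite{TZ} proved that such sums are NP-hard to minimize unless the class has a common \emph{random} symmetric midpoint map. Our question concerns local methods, and the midpoint map it leads to is deterministic. The sufficiency half of the convergence analysis adapts the Moreau envelope technique of \cite{DD,LZSL}, used under hidden convexity in \cite{FHH}.

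The paper is organized as follows. Section \ref{sec:2} collects definitions and standard facts. Section \ref{sec:3} proves the structure theorems. Section \ref{sec:4} treats the permuted and random versions of the algorithm. Section \ref{sec:5} gives examples, and Section \ref{sec:6} lists what remains open.

\section{Preliminaries and Basic Definitions}\label{sec:2}

All norms are Euclidean, $\B$ is the closed unit ball, and $P_C$ is the projection onto a closed convex set $C$. A \emph{convex body} is a compact convex set with nonempty interior. The empty set counts as connected, and $\inf\emptyset=+\infty$. Let $h$ be proper, lower semicontinuous (lsc) and bounded below on a closed set $C$. For $\beta>0$ we write
\[
\px_{\beta h}(C,z):=\amin_{y\in C}\Big\{h(y)+\frac1{2\beta}\|y-z\|^2\Big\}.
\]
The minimal value is the Moreau envelope $h_\beta(z)$. The function $h$ is \emph{$\rho$-weakly convex} if $h+\frac\rho2\|\cdot\|^2$ is convex.

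Throughout, $K\subseteq\R^d$ is nonempty and closed, and $U\subseteq\R^d$ contains $K$ and has nonempty interior. The family $\Gamma$ consists of proper lsc functions $h:K^r\to\R\cup\{+\infty\}$, each bounded below, where $r$ may depend on $h$.

\begin{definition}
The \emph{terms} are the members of $\Gamma$, the \emph{coupling} $\|x_1-x_2\|^2$ on $K^2$, and the \emph{anchors} $\|x_1-a\|^2$ on $K$, with $a\in U$. A \emph{sum} is a function $f=\sum_{i=1}^Nf_i$ on some $K^n$ with components
\[
f_i(x)=w_i\,h_i(x_{j(i,1)},\dots,x_{j(i,r_i)}),
\]
where $w_i>0$, $h_i$ is a term, and the indices $j(i,\cdot)\in\{1,\dots,n\}$ are arbitrary.
\end{definition}

Local minimizers are required to have finite value, and are called \emph{spurious} if they are not global. A \emph{well} of $f$ is a bounded, relatively open set $O\subseteq K^n$ such that
\[
\inf_{K^n}f<\inf_Of<\inf_{\bd O}f,
\]
where the boundary is relative to $K^n$. Minimizing $f$ over $\overline O$ shows that every well contains a spurious local minimizer.

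\begin{definition}
Let $m:K\times K\to K$ be a map, applied block by block to points of $K^r$. A function $h$ on $K^r$ is \emph{$m$-convex} if
\begin{equation}\label{mconvex}
h(m(x,y))\le\tfrac12h(x)+\tfrac12h(y),\qquad\forall\,x,y\in K^r.
\end{equation}
\end{definition}

If all terms are $m$-convex, then so are all sums. If $h$ and the coupling are $m$-convex, then $h_\beta$ is $m$-convex on $K^r$: test the minimum defining $h_\beta(m(x,y))$ at $m(x',y')$, where $x',y'$ are proximal points of $x,y$.

\begin{definition}
A \emph{geodesic system} on $K$ is a continuous map $(a,b,t)\mapsto\sigma_{ab}(t)$ from $K\times K\times[0,1]$ to $K$ with $\sigma_{ab}(0)=a$, $\sigma_{ab}(1)=b$, and
\begin{equation}\label{consistent}
\sigma_{\sigma_{ab}(s)\,\sigma_{ab}(s')}(t)=\sigma_{ab}((1-t)s+ts'),\qquad\forall\,s,s',t\in[0,1].
\end{equation}
It acts block by block on $K^r$. A function $h$ on $K^r$ is \emph{$\sigma$-convex} if $h\circ\sigma_{xy}$ is convex for all $x,y\in K^r$.
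\end{definition}

Identity \eqref{consistent} says that pieces and reversals of geodesics are geodesics. These are the consistency and reversibility axioms for bicombings \cite{DL}, with no metric prescribed. We shall use the following standard facts.

\begin{itemize}
\item[(F1)] Let $h$ be proper and lsc on a compact convex set $C$. Then $h_\beta$ is Lipschitz on $C$, and $h_\beta\uparrow h$ on $C$ as $\beta\downarrow0$. If $h$ is $\rho$-weakly convex and $\beta\rho<1$, then $h_\beta$ has the Lipschitz gradient $(z-\px_{\beta h}(C,z))/\beta$ on the whole space \cite{RW}.
\item[(F2)] A monotone map from an open convex subset of $\R^d$ to $\R^d$ is continuous at almost every point \cite[Chapter 12]{RW}.
\item[(F3)] There is a linear functional $\LIM_{s\downarrow0}$ on the bounded real functions of $s>0$ which lies between $\liminf_{s\downarrow0}$ and $\limsup_{s\downarrow0}$ and is invariant under dilations of $s$. This is Banach's generalized limit in the variable $-\log s$.
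\item[(F4)] A continuous compact self-map $T$ of a Banach space has a fixed point if the solutions of $u=\lambda Tu$, $\lambda\in[0,1]$, form a bounded set \cite[Theorem 11.3]{GT}.
\item[(F5)] Let $Y_k,Z_k\ge0$ be adapted random variables with $\E[Y_{k+1}\mid\mathcal F_k]\le Y_k-Z_k+w_k$, where $w_k\geq0$ and $\sum w_k<\infty$. Then, almost surely, $(Y_k)$ converges and $\sum Z_k<\infty$ \cite{RS}.
\end{itemize}

\section{Sums without Spurious Local Minimizers}\label{sec:3}

\subsection{Proximity Operators and Midpoints}

We begin with a topological observation.

\begin{lemma}\label{lem:conn}
If no sum has a well, then every sublevel set of a coercive sum is connected.
\end{lemma}

\begin{proof}
Suppose that $\{f\le t\}$ is the union of disjoint nonempty compact sets $A$ and $B$, where $A$ contains a global minimizer $a$. Let $O$ be a bounded, relatively open neighborhood of $B$ whose closure misses $A$. By lower semicontinuity and compactness, $\inf_{\bd O}f>t\ge\inf_Of$. Hence $O$ is a well of the sum $f+\eps\|\cdot-a\|^2$ for small $\eps>0$.
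\end{proof}

The next result is the central step.

\begin{proposition}\label{prop:single}
If no sum has a well, then $\px_{\beta f}(K^n,c)$ is a singleton for every proper sum $f$ on $K^n$, every $\beta>0$ and every $c\in(\inte U)^n$.
\end{proposition}

\begin{proof}
Since $2\beta f$ is a sum, we may take $\beta=1/2$. The sum $g:=f+\|\cdot-c\|^2$ is proper and coercive, so $Z:=\amin g$ is nonempty and compact. Suppose that $Z$ has at least two points.

\emph{Step 1: functions available on $Z$.} For $l\ge1$, let $\mathcal Q_l$ be the convex cone of continuous real functions on $Z^l$ that agree there, up to a constant, with a sum on $K^{nl}$. For $x\in Z$ and every vector $u$,
\[
f(x)=\min g-\|x-c\|^2,\qquad f(x)+\|x-c-u\|^2=\text{const}-2\langle u,x\rangle.
\]
The second function is a sum for all small $u$, because $c$ is interior to $U^n$. Therefore $\mathcal Q_l$ contains all linear functions and the function $-\|\cdot\|^2$. It also contains the couplings.

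\emph{Step 2: faces are connected.} Call $Y\subseteq Z^l$ a \emph{face} if it is obtained from $Z^l$ by finitely many operations $Y\mapsto\amin_Yp$ with $p\in\mathcal Q_l$. If $Y$ is a face, so is $Y\times Y\subseteq Z^{2l}$. We claim that $Y\cap\{q\le t\}$ is connected for every face $Y$, every $q\in\mathcal Q_l$ and every $t\in\R$.

Put $F(x^1,\dots,x^l):=\sum_i(g(x^i)-\min g)\geq0$, and extend $q$ to $K^{nl}$ as a sum plus a constant. Then
\[
Z^l\cap\{q\le t\}=\bigcap_{k\ge1}\{q+kF\le t\}.
\]
By Lemma \ref{lem:conn}, this is a decreasing intersection of compact connected sets, so it is connected. If the claim holds for $Y$ and $Y'=\amin_Yp$, then it holds for $Y'$ for the same reason, since
\[
Y'\cap\{q\le t\}=\bigcap_{k\ge1}\Big(Y\cap\big\{q+k(p-\min_Yp)\le t\big\}\Big).
\]
Taking $q=0$, we see that every face is connected.

\emph{Step 3: some face is a sphere.} Among all faces with at least two points, for all $l$, choose $Y$ whose affine hull has the least dimension $k\ge1$. The smallest ball containing $Y$ has at least two points of $Y$ on its boundary. They are the points of $Y$ farthest from the center, so they form a face by Step 1. Replace $Y$ by this face, which still has dimension $k$ by minimality. Now $Y$ lies on a $(k-1)$-dimensional sphere $S$ in its affine hull.

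Let $z$ be a relative boundary point of $\conv Y$. A supporting hyperplane at $z$, taken in the affine hull, meets $Y$ in a face of dimension less than $k$. This face is a single point and its convex hull contains $z$, so $z\in Y$. Thus every ray from a relative interior point of $\conv Y$, within the affine hull, meets $Y$. It meets $S$ only once, and hence $Y=S$. Since $Y$ is connected, $k\ge2$.

\emph{Step 4: lowering the dimension.} Write $Y=\{o+Ru: u\in V,\ \|u\|=1\}$, where $R>0$ and $V$ is a $k$-dimensional subspace. Fix a unit vector $e\in V$, and parametrize $Y\times Y$ by pairs $(u,u')$ of unit vectors. By Step 1, the function
\[
\tfrac12\|u-u'\|^2-\langle e,u\rangle+\langle e,u'\rangle=\tfrac12\|u-e\|^2-\langle u-e,u'\rangle
\]
is the restriction of an element of $\mathcal Q_{2l}$. Its minimum over $u'$ is $s^2/2-s$, where $s=\|u-e\|$, and this is smallest at $s=1$. Its minimizers are therefore
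\[
\{(u,u-e):u\in V,\ \|u\|=1,\ \langle u,e\rangle=\tfrac12\}.
\]
They form a face of dimension $k-1$ with at least two points, a contradiction.
\end{proof}

\begin{remark}
Steps 2 and 3 are in the spirit of Banchoff's spherical two-piece property \cite{Banchoff}. In Step 4, the dimension of a sphere is lowered by forcing a fixed angle with a pole. Piddock \cite{Piddock} uses this device for rank-constrained Max-Cut.
\end{remark}

Uniqueness of proximal points now produces a midpoint map.

\begin{proposition}\label{prop:mean}
If the conclusion of Proposition \ref{prop:single} holds, then there is a map $m:K\times K\to K$ for which all terms are $m$-convex.
\end{proposition}

\begin{proof}
We look for $m$ in the product, over all $(a,b)\in K\times K$, of the compact sets $\{z\in K:\|z-a\|^2\le\|a-b\|^2+1\}$. Each instance of \eqref{mconvex}, relaxed by $\eps\in(0,1)$, defines a closed subset. By Tychonoff's theorem it is enough to satisfy finitely many instances up to $\eps$. We may assume that their right-hand sides $t_1,\dots,t_N$ are finite. For every pair $(a,b)$ that occurs we include the instance $\|m(a,b)-a\|^2\le\frac12\|b-a\|^2$, and for the other pairs we put $m(a,b)=a$. Any solution then lies in the product.

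Let $(a_1,b_1),\dots,(a_n,b_n)$ be the distinct pairs that occur, and treat $z_j=m(a_j,b_j)$ as unknowns. The $i$th instance reads $f_i(z)\le t_i+\eps$. Here $f_i$ is a term applied to some blocks of $z\in K^n$, and $t_i=\frac12(f_i(a)+f_i(b))$ with $a=(a_j)_j$, $b=(b_j)_j$. Fix $c\in(\inte U)^n$. For $\lambda\in(0,\infty)^N$ let
\[
\mathcal L(z,\lambda):=\|z-c\|^2+\sum_i\lambda_i(f_i(z)-t_i-\eps),\qquad\varphi(\lambda):=\min_{z\in K^n}\mathcal L(z,\lambda).
\]
The function $\varphi$ is finite and concave, hence continuous. Averaging $\mathcal L$ over $z=a$ and $z=b$ gives $\varphi(\lambda)\le\text{const}-\eps\sum_i\lambda_i$. Consequently $\varphi(\lambda)+\sum_i\log\lambda_i$ attains its maximum at some $\lambda\in(0,\infty)^N$. By hypothesis, $\mathcal L(\cdot,\lambda)$ has a unique minimizer $z$.

Fix $i$, let $\lambda^s$ be obtained by adding $s>0$ to $\lambda_i$, and let $z^s$ minimize $\mathcal L(\cdot,\lambda^s)$. The choice of $\lambda$ gives $\varphi(\lambda^s)\le\varphi(\lambda)$, so
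\[
0\le\mathcal L(z^s,\lambda)-\varphi(\lambda)\le s\,(t_i+\eps-f_i(z^s)).
\]
In particular $f_i(z^s)\le t_i+\eps$. Since $f_i$ is bounded below, we also get $\mathcal L(z^s,\lambda)\to\varphi(\lambda)$ as $s\downarrow0$. Coercivity, lower semicontinuity and uniqueness imply $z^s\to z$. Hence $f_i(z)\le t_i+\eps$, and the point $z$ is the same for all $i$.
\end{proof}

\begin{theorem}\label{thm:mean}
Let $K$, $U$ and $\Gamma$ be as in Section \ref{sec:2}. The following are equivalent.
\begin{itemize}
\item[$(a)$] No sum has a spurious local minimizer.
\item[$(b)$] No sum has a well.
\item[$(c)$] $\px_{\beta f}(K^n,c)$ is a singleton for every proper sum $f$, every $\beta>0$ and every $c\in(\inte U)^n$.
\item[$(d)$] There is a map $m:K\times K\to K$ for which all terms are $m$-convex.
\end{itemize}
\end{theorem}

\begin{proof}
We have shown $(a)\Rightarrow(b)\Rightarrow(c)\Rightarrow(d)$. Assume $(d)$, and let $f$ be a sum with $f(y^0)<f(x)<\infty$. Put $y^{k+1}=m(x,y^k)$. By induction $f(y^k)<f(x)$. Since $\|\cdot-x\|^2$ is a sum, $\|y^k-x\|^2\le2^{-k}\|y^0-x\|^2$. So $x$ is not a local minimizer.
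\end{proof}

Let $m$ be as in $(d)$, and write $\bar a=(a+b)/2$ and $\xi=m(a,b)-\bar a$. The $m$-convexity of the anchors reads
\begin{equation}\label{anchor}
\|\xi\|^2+2\langle\xi,\bar a-c\rangle\le\tfrac14\|a-b\|^2,\qquad\forall\,c\in U.
\end{equation}

\begin{corollary}\label{cor:rigid}
If $U=\R^d$, then $(a)$--$(d)$ hold if and only if $K$ and all members of $\Gamma$ are convex.
\end{corollary}

\begin{proof}
Inequality \eqref{anchor} forces $\xi=0$. Closed midpoint convex sets, and lsc midpoint convex functions, are convex. The converse is clear.
\end{proof}

\subsection{Construction of the Geodesics}

For the rest of this section and in Section \ref{sec:4} we assume
\begin{equation}\label{H}
K\text{ is a convex body and }K+\delta\B\subseteq U\text{ for some }\delta>0.\tag{H}
\end{equation}
Let $D$ be the diameter of $K$, and put $\kappa:=\delta/(2(D+\delta))$. In the next three lemmas, $m$ is a map as in $(d)$.

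\begin{lemma}\label{lem:weak}
We have $\|m(a,b)-\frac{a+b}2\|\le\frac1{8\delta}\|a-b\|^2$. Every $L$-Lipschitz $m$-convex function on $K^r$ is $(L/\delta)$-weakly convex.
\end{lemma}

\begin{proof}
If $\xi\ne0$, take $c=\bar a-\delta\xi/\|\xi\|$ in \eqref{anchor}. This proves the first assertion. It follows that $h(\frac{x+y}2)\le\frac12(h(x)+h(y))+\frac L{8\delta}\|x-y\|^2$. So the continuous function $h+\frac L{2\delta}\|\cdot\|^2$ is midpoint convex, hence convex.
\end{proof}

For $x\in\inte K$ and $v\in\R^d$ we define, coordinate by coordinate,
\begin{equation}\label{spray}
G(x,v):=\LIM_{s\downarrow0}\frac{2x-m(x+sv,x-sv)-m(x-sv,x+sv)}{s^2}.
\end{equation}
This vector plays the role of the acceleration of a geodesic at $x$ with velocity $v$. Lemma \ref{lem:weak} and the dilation invariance in (F3) give
\begin{equation}\label{homog}
\|G(x,v)\|\le\|v\|^2/\delta,\qquad G(x,tv)=t^2G(x,v),\quad\forall\,t\in\R.
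\end{equation}
Like $m$, the map $G$ is applied block by block.

\begin{lemma}\label{lem:spray}
If an $m$-convex function $H$ has a second-order Taylor expansion at $x\in(\inte K)^r$, then
\begin{equation}\label{hess}
\langle\nabla^2H(x)v,v\rangle+\langle\nabla H(x),G(x,v)\rangle\ge0,\qquad\forall\,v\in\R^{dr}.
\end{equation}
Moreover,
\begin{equation}\label{strong}
\langle x-c,G(x,v)\rangle\ge-(1-2\kappa)\|v\|^2,\qquad\forall\,x\in\inte K,\ c\in K,\ v\in\R^d.
\end{equation}
Finally, for each $v\in\R^d$, the map $G$ is continuous at $(x,v)$ for almost every $x\in\inte K$.
\end{lemma}

\begin{proof}
Let $m_\pm=m(x\pm sv,x\mp sv)$, so that $m_\pm=x+O(s^2)$. Expanding the inequality $H(m_+)+H(m_-)\le H(x+sv)+H(x-sv)$, we get
\[
\langle\nabla H(x),m_++m_--2x\rangle\le s^2\langle\nabla^2H(x)v,v\rangle+o(s^2).
\]
Divide by $s^2$ and apply $\LIM$ to obtain \eqref{hess}. Inequality \eqref{strong} is \eqref{hess} for the anchor centered at $c+\frac\delta D(c-x)\in U$.

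For the coupling, \eqref{hess} reads
\[
\langle G(x,v)-G(y,w),x-y\rangle\ge-\|v-w\|^2.
\]
So $G(\cdot,v)$ is monotone, and by (F2) it is continuous at almost every $x$. Take such an $x$, and suppose that $(x^k,v^k)\to(x,v)$ and $G(x^k,v^k)\to p$. Then $\langle p-G(y,v),x-y\rangle\ge0$ for all $y\in\inte K$. Choosing $y=x+t(p-G(x,v))$ and letting $t\downarrow0$ gives $p=G(x,v)$. Since $G$ is locally bounded, it is continuous at $(x,v)$.
\end{proof}

The map $G$ may be discontinuous and is not defined on $\bd K$, so we regularize it. Let $W$ be a random vector with a smooth density compactly supported in $\inte K$. Put $K_\eps:=K+\eps^2\B$ and $x^\eps:=(1-\eps)x+\eps W$. For small $\eps>0$ we have $x^\eps\in\inte K$ whenever $x\in K_\eps$. Define
\begin{equation}\label{Geps}
G_\eps(x,v):=\E\,G(x^\eps,v)+\frac{\|v\|^2}{\delta\eps^2}\,(x-P_Kx),\qquad x\in K_\eps,
\end{equation}
and $G_\eps(x,v):=G_\eps(P_{K_\eps}x,v)$ for $x\notin K_\eps$. By Lemma \ref{lem:spray} and dominated convergence, $G_\eps$ is continuous. It has the homogeneity in \eqref{homog}, and $\|G_\eps(x,v)\|\le2\|v\|^2/\delta$. For small $\eps$ it also satisfies
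\begin{align}
\langle x-P_Kx,G_\eps(x,v)\rangle&\ge0,&&x\notin K_\eps,\label{outward}\\
\langle x-c,G_\eps(x,v)\rangle&\ge-(1-\kappa)\|v\|^2,&&x\in K_\eps,\ c\in K.\label{strongeps}
\end{align}
Indeed, outside $K_\eps$ the last term of \eqref{Geps} has length $\|v\|^2/\delta$ and the direction of $x-P_Kx$, which gives \eqref{outward}. Inequality \eqref{strongeps} follows from \eqref{strong}, because $x^\eps-x=O(\eps)$ and $\langle x-c,x-P_Kx\rangle\ge0$.

The a priori estimate in the next lemma follows an idea of Hartman \cite{Hartman}.

\begin{lemma}\label{lem:bvp}
There is $C=C(D,\delta)$ such that, for all small $\eps$ and all $a,b\in K$, some $C^2$ curve $\gamma^\eps_{ab}:[0,1]\to K_\eps$ from $a$ to $b$ satisfies
\[
\ddot\gamma=G_\eps(\gamma,\dot\gamma),\qquad\|\dot\gamma\|\le C\|a-b\|,\qquad\|\ddot\gamma\|\le C\|a-b\|^2.
\]
\end{lemma}

\begin{proof}
Let $\gamma$ be any solution of $\ddot\gamma=\lambda G_\eps(\gamma,\dot\gamma)$ from $a$ to $b$, with $\lambda\in[0,1]$. The function $\frac12\dist(\gamma,K)^2$ has the Lipschitz derivative $\langle\gamma-P_K\gamma,\dot\gamma\rangle$. Since $I-P_K$ is monotone, its second derivative is at least $\langle\gamma-P_K\gamma,\ddot\gamma\rangle$ almost everywhere. By \eqref{outward}, it is convex on every interval where $\gamma\notin K_\eps$. Hence $\gamma$ stays in $K_\eps$.

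Let $q=\frac12\|\gamma-a\|^2$ and $M=2/(\kappa\delta)$. By \eqref{strongeps},
\[
M\ddot q\ge M\kappa\|\dot\gamma\|^2\ge\|\ddot\gamma\|.
\]
Thus $Mq+\langle e,\gamma\rangle$ is convex for every unit vector $e$. Its derivative at $0$ is $\langle e,\dot\gamma(0)\rangle$, so $\|\dot\gamma(0)\|\le(1+MD/2)\|a-b\|$. By symmetry, $\dot\gamma(1)$ obeys the same bound. Moreover,
\[
\int_0^1\|\ddot\gamma\|\,dt\le M\dot q(1)\le MD\|\dot\gamma(1)\|.
\]
This gives the stated bound on $\dot\gamma$, and then the one on $\ddot\gamma$.

Let $\ell$ be the affine path from $a$ to $b$. For $u\in C^1([0,1];\R^d)$, let $Tu$ vanish at $0$ and $1$ and have second derivative $G_\eps(\ell+u,\dot\ell+\dot u)$. The map $T$ is continuous and compact, and we have just bounded the solutions of $u=\lambda Tu$. Existence follows from (F4).
\end{proof}

\begin{theorem}\label{thm:geo}
Under \eqref{H}, conditions $(a)$--$(d)$ are equivalent to:
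\begin{itemize}
\item[$(e)$] There is a geodesic system $\sigma$ on $K$ for which all terms are $\sigma$-convex.
\end{itemize}
The geodesics can be chosen of class $C^{1,1}$, with $\|\dot\sigma_{ab}\|\le C(D,\delta)\|a-b\|$. If $d=1$, they can moreover be chosen of the form
\begin{equation}\label{change}
\sigma_{ab}(t)=\psi^{-1}\big((1-t)\psi(a)+t\psi(b)\big),
\end{equation}
where $\psi\in C^{1,1}(K)$ and $\psi'>0$ on $K$.
\end{theorem}

\begin{proof}
Condition $(e)$ gives $(d)$ with $m(a,b)=\sigma_{ab}(1/2)$. Conversely, assume $(d)$, and let $\eps\to0$ along a fixed ultrafilter. By Lemma \ref{lem:bvp} and the Arzel\`a--Ascoli theorem, for all $a,b$ the curves $\gamma^\eps_{ab}$ converge in $C^1$ to a $C^{1,1}$ curve $\sigma_{ab}$ in $K$ with the stated bound. We claim that, for every term $h$, the function
\begin{equation}\label{claim}
t\mapsto h\big(\sigma_{a_1b_1}(\ell_1(t)),\dots,\sigma_{a_rb_r}(\ell_r(t))\big)
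\end{equation}
is convex for all $a_j,b_j\in K$ and all affine maps $\ell_j:[0,1]\to[0,1]$.

Moreau envelopes preserve $m$-convexity, and convexity passes to pointwise limits. By (F1), it is therefore enough to treat Lipschitz $m$-convex functions $h$. These are weakly convex by Lemma \ref{lem:weak}. Using (F1) once more, it is enough to treat $H=h_\beta$ for small $\beta$. This function is $m$-convex on $K^r$ and has a Lipschitz gradient on $\R^{dr}$. The $j$th block of its gradient is $(x_j-y_j)/\beta$ with $y_j\in K$, so
\begin{equation}\label{sign}
\langle\nabla_jH(x),x_j-P_Kx_j\rangle\ge0.
\end{equation}

Let $H^\eps(x):=\E H(x^\eps)$, with independent copies of $W$ in the $r$ blocks. This function is smooth. Uniformly for $x\in K_\eps^r$,
\[
\nabla^2H^\eps(x)=\E\nabla^2H(x^\eps)+O(\eps),
\]
and both $\nabla H^\eps(x)$ and $\nabla H(x^\eps)$ equal $\nabla H(x)+O(\eps)$. By Rademacher's theorem, \eqref{hess} holds at $x^\eps$ almost surely. Take expectations there, and use \eqref{sign} for the last term of \eqref{Geps}. This yields
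\[
\langle\nabla^2H^\eps(x)v,v\rangle+\langle\nabla H^\eps(x),G_\eps(x,v)\rangle\ge-C_H\,\eps\|v\|^2,\qquad x\in K_\eps^r.
\]
By homogeneity, each curve $\gamma^\eps_{a_jb_j}\circ\ell_j$ also solves $\ddot\gamma=G_\eps(\gamma,\dot\gamma)$. So the second derivative of $H^\eps$ along this $r$-tuple of curves is at least $-O(\eps)$. Letting $\eps\to0$ proves the claim.

Now apply the claim to the coupling. The two sides of \eqref{consistent} agree at $t=0$ and $t=1$, and their squared distance is convex in $t$. Hence they coincide. Likewise,
\[
\|\sigma_{ab}(t)-\sigma_{a'b'}(t)\|^2\le(1-t)\|a-a'\|^2+t\|b-b'\|^2.
\]
Together with the speed bound, this shows that $\sigma$ is continuous, and $(e)$ follows.

If $d=1$, then $G_\eps(x,v)=g_\eps(x)v^2$ with $|g_\eps|\le2/\delta$. Let $\psi_\eps$ solve $\psi_\eps''=-g_\eps\psi_\eps'$ with $\psi_\eps(0)=0$ and $\psi_\eps'(0)=1$. Then $\psi_\eps\circ\gamma^\eps_{ab}$ is affine, and $\log\psi_\eps'$ is $(2/\delta)$-Lipschitz. Passing to the limit along the same ultrafilter gives \eqref{change}.
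\end{proof}

\section{Splitting Proximal Point Algorithms}\label{sec:4}

In this section \eqref{H} holds and the members of $\Gamma$ are real-valued and Lipschitz. Let $f=\sum_{i=1}^Nf_i$ be a sum on $X:=K^n$, and let $L>0$ be a common Lipschitz constant of the $f_i$. Stepsizes $\beta_k>0$ are called \emph{standard} if
\[
\sum_k\beta_k=\infty,\qquad\sum_k\beta_k^2<\infty.
\]
Constants $c,C>0$ may depend on the problem, but not on the iterates or the stepsizes. Both methods below are those of \cite{BLT}. They use Euclidean proximal steps and need no knowledge of the geodesics.

Suppose that the $f_i$ are $\rho$-weakly convex, with $\rho>0$. Under $(d)$ this holds with $\rho=L/\delta$, by Lemma \ref{lem:weak}. We measure progress by
\[
\Delta(x):=\min_{y\in X}\big\{f(y)+N\rho\|x-y\|^2\big\}-\min_Xf,
\]
and denote the minimizing $y$ by $\hat x$. The function $\Delta$ is nonnegative and Lipschitz on $X$, and it vanishes exactly on $\amin_Xf$.

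\begin{lemma}\label{lem:step}
Let $x,y\in X$ and $x^+\in\px_{\beta f_i}(X,x)$. Then $\|x^+-x\|\le2L\beta$. If $f_i$ is $\rho$-weakly convex, then
\begin{equation}\label{step}
\|x^+-y\|^2\le(1+\beta\rho)\|x-y\|^2-2\beta(f_i(x)-f_i(y))+C\beta^2.
\end{equation}
If $(a)$--$(e)$ hold, then moreover
\begin{equation}\label{dom}
\Delta(x)\le C\|x-\hat x\|.
\end{equation}
\end{lemma}

\begin{proof}
The first bound follows by comparing $x^+$ with $x$ in the proximal problem. The optimality condition and weak convexity give
\[
f_i(y)\ge f_i(x^+)+\tfrac1\beta\langle x-x^+,y-x^+\rangle-\tfrac\rho2\|y-x^+\|^2.
\]
Hence $\|x^+-y\|^2\le\|x-y\|^2-2\beta(f_i(x^+)-f_i(y))+\beta\rho\|x^+-y\|^2$. Replacing $x^+$ by $x$ in the last two terms costs $C\beta^2$, which proves \eqref{step}.

Let $\gamma$ be the geodesic of Theorem \ref{thm:geo} from $\hat x$ to a minimizer of $f$. By the definition of $\hat x$ and the convexity of $f\circ\gamma$,
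\[
t\,(f(\hat x)-\min f)\le N\rho\big(\|x-\gamma(t)\|^2-\|x-\hat x\|^2\big).
\]
Letting $t\downarrow0$ gives $f(\hat x)-\min f\le2N\rho\|\dot\gamma(0)\|\,\|x-\hat x\|$. Since $X$ is bounded, \eqref{dom} follows.
\end{proof}

\subsection{Permuted-order Version}

\paragraph{Method 1.} Choose $x^0\in X$, stepsizes $\beta_k$, and permutations $\pi_k$ of $\{1,\dots,N\}$. For $k\ge0$, take
\[
x^{kN+j}\in\px_{\beta_kf_{\pi_k(j)}}(X,x^{kN+j-1}),\qquad j=1,\dots,N.
\]

\begin{theorem}\label{thm:perm}
Assume \eqref{H}, and let the members of $\Gamma$ be Lipschitz.
\begin{itemize}
\item[$(i)$] Suppose that $(a)$--$(e)$ hold. Then, for every sum, starting point, sequence of permutations and standard stepsizes,
\[
f(x^l)\to\min_Xf\qquad\text{and}\qquad\dist(x^l,\amin_Xf)\to0.
\]
For $\beta_k=(k+1)^{-2/3}$ we have $\Delta(x^{kN})=O(k^{-1/3})$. If $d=1$, then for all standard stepsizes $(x^l)$ converges to a global minimizer.
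\item[$(ii)$] Suppose that they fail. Then there are a sum, a fixed cyclic order, a starting point and $\eta>0$ with the following property. Whenever $\sum_k\beta_k^2\le\eta$, the value at the end of every cycle exceeds the minimum by at least $\eta$.
\end{itemize}
\end{theorem}

\begin{proof}
$(i)$ Let $x=x^{kN}$ and $x'=x^{(k+1)N}$. All iterates of this cycle lie within $2NL\beta_k$ of $x$. Add the inequalities \eqref{step} with $y=\hat x$, and use $f(x)-f(\hat x)\ge N\rho\|x-\hat x\|^2$. We obtain
\[
\|x'-\hat x\|^2\le(1-\beta_kN\rho)\|x-\hat x\|^2+C\beta_k^2.
\]
Write $\Delta_k=\Delta(x^{kN})$. Testing the minimum in $\Delta(x')$ at $\hat x$ and applying \eqref{dom} gives
\begin{equation}\label{rec}
\Delta_{k+1}\le\Delta_k-c\beta_k\Delta_k^2+C\beta_k^2.
\end{equation}
So $(\Delta_k)$ converges and $\sum\beta_k\Delta_k^2<\infty$, which forces $\Delta_k\to0$. Compactness and $\beta_k\to0$ give the two limits. Next,
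\[
c\beta_k\Delta_k^2\ge\frac{\Delta_k}{k+1}-\frac1{4c\beta_k(k+1)^2}.
\]
For $\beta_k=(k+1)^{-2/3}$, \eqref{rec} therefore gives $(k+1)\Delta_{k+1}\le k\Delta_k+C(k+1)^{-1/3}$. The rate follows by summation.

Let $d=1$, take $\psi$ from \eqref{change}, and define
\[
V(x,y):=\sum_{j=1}^n\int_{y_j}^{x_j}\frac{\psi(s)-\psi(y_j)}{\psi'(s)}\,ds.
\]
This function is comparable to $\|x-y\|^2$, and $\nabla_xV(x,y)=-\dot\sigma_{xy}(0)$ is Lipschitz. Let $x^+\in\px_{\beta f_i}(X,x)$. Comparing $x^+$ with $\sigma_{x^+y}(t)$ and letting $t\downarrow0$ gives
\[
\beta(f_i(x^+)-f_i(y))\le\langle\nabla_xV(x^+,y),x-x^+\rangle.
\]
Since $\|x^+-x\|\le2L\beta$, it follows that
\begin{equation}\label{fejer}
V(x^+,y)\le V(x,y)-\beta(f_i(x)-f_i(y))+C\beta^2.
\end{equation}
For a minimizer $y$, summing over a cycle yields $V(x^{(k+1)N},y)\le V(x^{kN},y)+C\beta_k^2$. So $V(x^{kN},y)$ converges. Taking for $y$ a cluster point of $(x^{kN})$ shows that $x^l\to y$.

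$(ii)$ By Theorem \ref{thm:mean}, some sum $f=\sum_if_i$ has a well $O$. Its components need not be weakly convex, so we first give each of them its own variables. For $z=(z_0,\dots,z_N)\in X^{N+1}$, put
\[
F=H+Q,\qquad H(z)=\sum_{i=1}^Nf_i(z_i),\qquad Q(z)=\lambda\sum_{i=1}^N\|z_i-z_0\|^2.
\]
Then $F$ is a sum, $F(x,\dots,x)=f(x)$, and $F(z)\ge f(z_0)-NL^2/(4\lambda)$. Fix $\lambda$ so large that $O':=O\times X^N$ is a well of $F$.

In each cycle, process the couplings that make up $Q$ first, and then the components of $H$. The unconstrained proximal step of a coupling moves two blocks toward each other along their segment. As $K$ is convex, it coincides with the constrained step. So a cycle that starts at $z$ with stepsize $\beta\le1$ first reaches
\[
w=z-\beta\nabla Q(z)+O(\beta^2).
\]
The remaining steps act on disjoint variables, so together they produce a point $z'\in\px_{\beta H}(X^{N+1},w)$. We have $\|z'-z\|\le C\beta$. Comparing $z'$ with $z$ in this proximal problem gives
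\[
H(z')-H(z)\le\tfrac1\beta\langle w-z,z'-z\rangle\le-\langle\nabla Q(z),z'-z\rangle+C\beta^2.
\]
Since $Q$ is quadratic, $F(z')\le F(z)+C\beta^2$.

Start at a minimizer of $F$ on $O'$. Consider the polygonal path through the endpoints of the cycles. Since $F$ is Lipschitz, on this path $F\le\min_{O'}F+C\eta+C\sqrt\eta$. For small $\eta$ this is less than $\inf_{\bd O'}F$. The path thus stays in $O'$, where $F\ge\min_{O'}F>\min F$. Decreasing $\eta$ if necessary completes the proof.
\end{proof}

\subsection{Random Order Version}

\paragraph{Method 2.} Let $r_0,r_1,\dots$ be independent and uniform on $\{1,\dots,N\}$. Choose $x^0\in X$ and take
\[
x^{k+1}\in\px_{\beta_kf_{r_k}}(X,x^k),
\]
with ties broken by a fixed rule. Let $\mathcal F_k$ be generated by $r_0,\dots,r_{k-1}$.

\begin{theorem}\label{thm:rand}
Assume \eqref{H}, and let the members of $\Gamma$ be Lipschitz.
\begin{itemize}
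\item[$(i)$] Suppose that $(a)$--$(e)$ hold. Then, for every sum, starting point and standard stepsizes, almost surely $f(x^k)\to\min_Xf$ and $\dist(x^k,\amin_Xf)\to0$. If $d=1$, then $(x^k)$ converges almost surely to a global minimizer.
\item[$(ii)$] Suppose that they fail and that the members of $\Gamma$ are weakly convex. Then there are a sum, a starting point and $\eta>0$ such that, whenever $\sum_k\beta_k^2\le\eta$, we have $\inf_kf(x^k)>\min_Xf$ with positive probability.
\end{itemize}
\end{theorem}

\begin{proof}
In both cases the components are weakly convex. Averaging \eqref{step} over $i$, with $y=\hat x^k$, gives
\begin{equation}\label{super}
\E[\Delta(x^{k+1})\mid\mathcal F_k]\le\Delta(x^k)-\beta_kN\rho^2\|x^k-\hat x^k\|^2+C\beta_k^2.
\end{equation}

$(i)$ By \eqref{dom} and (F5), almost surely $\Delta(x^k)$ converges and $\sum\beta_k\Delta(x^k)^2<\infty$. Hence $\Delta(x^k)\to0$. If $d=1$, then \eqref{fejer} and (F5) show that, almost surely, $V(x^k,y)$ converges for all $y$ in a countable dense subset of $\amin_Xf$. By uniform continuity of $V$, it then converges for all minimizers $y$. We conclude by taking a cluster point for $y$.

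$(ii)$ Let $O$ be a well of a sum $f$. We have
\[
f-\min f-NL^2/(4\rho)\le\Delta\le f-\min f.
\]
Choose $\rho$ so large that $O$ is also a well of $\Delta$. Choose $x^0\in O$ and $t$ with $\Delta(x^0)<t<\inf_{\bd O}\Delta$. By \eqref{super}, $\Delta(x^k)+C\sum_{j\ge k}\beta_j^2$ is a nonnegative supermartingale. The maximal inequality gives
\[
\mathbb P\big(\sup_k\Delta(x^k)>t\big)\le(\Delta(x^0)+C\eta)/t,
\]
which is less than $1$ for small $\eta$. Every step has length at most $2L\sqrt\eta$, and $\Delta$ is Lipschitz. So, for small $\eta$, the iterates never leave $O$ on the complementary event.
\end{proof}

\section{Examples}\label{sec:5}

We first show that every Riemannian geometry occurs locally in Theorem \ref{thm:geo}. This is a variant of the known fact that, locally, a manifold with a connection carries a jointly convex function vanishing exactly on the diagonal \cite{Emery}.

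\begin{proposition}\label{prop:riem}
Every point of a smooth Riemannian manifold has a chart, centered at that point, in which the following holds for $U=\B$ and a small ball $K$ around $0$. The Riemannian geodesics form a geodesic system on $K$, and the coupling and the anchors are convex along them.
\end{proposition}

\begin{proof}
In normal coordinates $u$, the geodesics solve $\ddot u=G_0(u,\dot u)$ with $G_0(0,\cdot)=0$. In the chart $x=u+\theta\|u\|^2u$ they solve $\ddot x=B_x(\dot x,\dot x)$, where $B_x$ is symmetric, bilinear and smooth in $x$, and
\[
B_x(v,v)=G_0(x,v)+2\theta\|v\|^2x+4\theta\langle x,v\rangle v+O(\|x\|^2\|v\|^2).
\]
Fix $\theta$ large. On a sufficiently small ball inside $\B$ we then have $\|B_x\|\le\frac12$ and
\[
\langle x-y,B_x(v,v)-B_y(v,v)\rangle\ge\|x-y\|^2\|v\|^2.
\]
Take geodesics through $x$ and $y$ with velocities $v$ and $w$, labeled so that $\|w\|\le\|v\|$. Since $B_y(v,v)-B_y(w,w)=B_y(v-w,v+w)$, the second derivative of $\frac12\|x-y\|^2$ along them is at least
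\[
\|v-w\|^2+\|x-y\|^2\|v\|^2-\|x-y\|\,\|v\|\,\|v-w\|\ge0.
\]
For $a\in\B$, the second derivative of $\frac12\|x-a\|^2$ is at least $(1-\frac12\|x-a\|)\|v\|^2\ge0$. Finally, choose a strongly convex neighborhood of $0$ inside the small ball, and a closed ball $K$ around $0$ inside that neighborhood. Geodesics with endpoints in $K$ stay in $K$, because $\|x\|^2$ is convex along them.
\end{proof}

Thus $(a)$--$(e)$ hold for the class of all Lipschitz geodesically convex functions on the powers of $K$. For this class the system in $(e)$ is unique. Indeed, convexity of the Riemannian distances to $a$ and to $b$ forces $\sigma_{ab}$ to be the minimizing geodesic.

\begin{example}
Let $K=[0,R]$, $U=[-\frac12,\infty)$ and $\Gamma=\{g\}$, where $g(x)=-x^2-x$ is the nonconvex function used in the experiments of \cite{BLT}. Use the classical square-root substitution $u=(x+\frac12)^2$. Then $g$, the coupling and the anchors become
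\[
\tfrac14-u,\qquad u+u'-2\sqrt{uu'},\qquad u-2(a+\tfrac12)\sqrt u+\text{const},
\]
and all of these are convex. Hence, with standard stepsizes, both methods converge to a global minimizer (almost surely for Method 2) of every function
\[
\sum_jw_j\,g(x_j)+\sum_{i<j}w_{ij}(x_i-x_j)^2+\sum_j\lambda_j(x_j-a_j)^2
\]
on $K^n$ with nonnegative weights and $a_j\ge-\frac12$. The Hessian may be indefinite or negative definite.
\end{example}

\begin{remark}
By Corollary \ref{cor:rigid}, one cannot add all convex functions to this class. For instance, take $K=[0,2]$, $f_1=g$, $f_2(x)=2x$ and $\beta_k\le\frac14$. Each cycle started at $0$ moves to $\beta_k/(1-2\beta_k)$ and returns to $0$, while the global minimizer is $2$. The proofs in \cite{BLT} use the prox-convexity inequality at every stepsize $\beta_k$. For $g$, that inequality fails at small stepsizes, contrary to \cite[Example 2.1]{BLT}. It would give an affine minorant touching a strictly concave function at the interior point $\beta_k/(1-2\beta_k)$.
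\end{remark}

The last example shows the role of each hypothesis on the quadratic terms.

\begin{example}
\emph{Couplings.} Let $K=2\B\subset\R^2$, $U=\R^2$ and $h(x)=(\|x\|^2-1)^2$. Without couplings, every sum separates into functions $wh(x)+\lambda\|x\|^2-\langle b,x\rangle$, up to constants. A local minimizer of such a function satisfies $\langle b,x\rangle=\|b\|\,\|x\|$, and on that set the function is convex in $\|x\|^2$. So all local minimizers are global. Yet $\px_{\beta h}(K,0)$ is a circle for large $\beta$. By Theorem \ref{thm:mean}, coupling copies of $h$ creates a spurious local minimizer.

\emph{Anchors.} Let $K=[-1,1]$ and $h(x)=x^3$. Without anchors, every sum decreases strictly along the segment from a nonoptimal point to $(-1,\dots,-1)$. So all local minimizers are global. Yet both methods stay at $0$ for $f=h$ when $\beta_k<\frac12$.

\emph{The margin $\delta$.} Let $K=U=[0,1]$ and $h(x)=-x^2$. Condition $(d)$ holds with $m(a,b)=\sqrt{(a^2+b^2)/2}$. Again both methods stay at $0$ for $f=h$ when $\beta_k<\frac12$. So Theorems \ref{thm:perm} and \ref{thm:rand} need $\delta>0$.
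\end{example}

\section{Conclusions}\label{sec:6}

We considered Lipschitz classes on a convex body that contain the quadratic couplings and the anchors centered in a neighborhood of the body. For such a class, the permuted-order splitting PPA converges in value to the global minimum of every sum exactly when the class is convex along a common geodesic system. The same condition describes the absence of spurious local minimizers and the uniqueness of proximal points.

Three questions remain. For $d\ge2$ we proved convergence of the values and of the distance to the solution set, but not of the whole sequence. For the random order, necessity was proved only for weakly convex classes. Finally, the geodesics are obtained nonconstructively, and we do not know when they can be taken from an affine connection or a Riemannian metric.

\end{document}
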